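\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Len}{\mathcal{L}}
\newcommand{\poly}{\mathit{poly}}
\newcommand{\rank}{\mathit{rank}}

\title{Low Rank Bilinear Games on Networks:\\ A Quasi-Polynomial Algorithm and a Nearly Matching Conditional Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
Garg, Jiang and Mehta showed that a bilinear game with a payoff matrix of constant rank can be solved in polynomial time, provided that the strategy sets are defined by a constant number of equations. This proviso excludes the games with exponentially many pure strategies that motivate the model. We remove it for strategy sets described by a dynamic program on a tree with at most $w$ states per edge, such as the paths of a layered network of width $w$. Let $n$ be the total number of rows and columns. We prove the following about computing an exact Nash equilibrium.
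\begin{itemize}
\item If either payoff matrix has rank $l\ge1$, then time $n^{O(l\log 2w)}$, times a polynomial in the input length, suffices.
\item Under the Exponential Time Hypothesis for PPAD, time $n^{\log n/(\log\log n)^{O(1)}}$ is necessary, even if one player has three pure strategies and the other picks a path. The same lower bound holds for general-sum ranking games with matrices of rank at most three.
\item Under the same hypothesis, the exponent $l\log 2w$ is optimal up to a factor polylogarithmic in $l\log n$, along a two-parameter range of ranks and widths.
\end{itemize}
\end{abstract}

\section{Introduction}
Finding a Nash equilibrium (NE) of a two-player game is PPAD-complete \cite{DGP,CDT}, and low rank is among the few structural assumptions known to help. A bimatrix game $(A,B)$ can be solved in polynomial time if $A$ and $B$ have constant rank \cite{LMM,KT}, or if $A+B$ has rank one \cite{AGMSS}. If $A+B$ has constant rank there is an FPTAS \cite{KT}, but the exact problem is PPAD-hard already when this rank is three \cite{Mehta}.

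In many games a player chooses a route, an allocation, a ranking or a contingent plan, and the pure strategies are too many to list. Garg, Jiang and Mehta \cite{GJM} studied such games as \emph{bilinear games}, where the strategy sets are polytopes given by linear constraints. They extended the rank-one algorithm and the FPTAS to all polytopes. Their third algorithm finds an exact NE when just one of $A$ and $B$ has small rank $l$. Its exponent, however, grows linearly with $l+k$, where $k$ is the number of equations defining a strategy set. When $k$ is constant, the polytope has only polynomially many vertices. When a player chooses a path, $k$ is about the number of nodes and the bound is exponential.

So it remained to understand whether a low rank matrix helps in succinct games. Known results do not settle this. In the hard games of \cite{Mehta}, only the sum $A+B$ has small rank. A parametric shortest path problem can have superpolynomially many solutions \cite{Carstensen}, but this only rules out enumeration: rank-one games can have exponentially many equilibria, and yet one of them is easy to find \cite{AGMSS}.
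\\ \\
\noindent{\bf Our Contribution.}
We answer the question for strategy sets given by dynamic programming on a tree, which we define in Section~\ref{prelim}. The relevant parameter is the logarithm of the \emph{width} $w$, the number of states that the dynamic program passes along an edge. Write $n$ for the number of rows plus the number of columns. In Section~\ref{upper} we compute an exact NE in time $n^{O(l\log 2w)}$, up to a polynomial factor. The other payoff matrix and the number of equations are unrestricted. For constant rank this is quasi-polynomial, and for constant rank and width it is polynomial.

Our main result, in Section~\ref{lower}, is that the logarithm cannot be avoided unless PPAD has unexpectedly fast algorithms. We reduce an \textsc{End-of-Line} instance with $s$ gates to a game of size $2^{O(\sqrt s)}$ in which one player has \emph{three pure strategies} and the other picks a path. Under the Exponential Time Hypothesis (ETH) for PPAD \cite{BPR}, these games therefore need time $n^{\log n/(\log\log n)^{O(1)}}$. With two pure strategies the problem is polynomial. The lower bound carries over to the general-sum version of the ranking duels of \cite{duels}; for those we prove no matching algorithm. More generally, the reduction can trade rank against width and size while keeping $l\log w\log n=O(s)$, which is the exponent of our algorithm.

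In the following table, polynomial factors are omitted and the lower bounds assume ETH for PPAD.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
{\bf Games} & {\bf Bound from \cite{GJM}} & {\bf This paper}\\\hline\hline
Rank $l$, width $w$ & $n^{O(l+k)}$ & at most $n^{O(l\log 2w)}$\\\hline
Paths, constant rank & exponential & at most $n^{O(\log n)}$\\\hline
Three strategies against paths & exponential & at least $n^{\log n/(\log\log n)^{O(1)}}$\\\hline
Rankings, rank three & exponential & at least $n^{\log n/(\log\log n)^{O(1)}}$\\\hline
\end{tabular}
\end{center}

The closest earlier work is on parametric shortest paths. With one parameter, the worst-case number of optimal paths is $n^{\Theta(\log n)}$, by results of Gusfield \cite{Gusfield} and Carstensen \cite{Carstensen}; see also \cite{MS,GR}. Quasi-polynomial bounds for several parameters appear in \cite{GR,BFP}, and bounds for polytopes built by formulas in \cite{HY}. Thus the point of our counting lemma is its dependence on $l$ and $w$. Feinstein, L\"ohne and Rudloff \cite{FLR} study the enumeration of equilibria in low rank bimatrix games. Rubinstein \cite{Rubinstein} proved a quasi-polynomial lower bound, under the same hypothesis as ours, for \emph{approximate} equilibria of explicit games of unrestricted rank. In our setting approximation is easy, because the hard games admit the FPTAS of \cite{GJM}. Techniques borrowed from these and other papers are credited where they are used.

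\section{Bilinear Games and Tree Polytopes}\label{prelim}
{\bf Notations.} Vectors are columns and logarithms are to base two. The \emph{support} of a set of non-negative vectors is the set of coordinates in which one of them is positive. The bit length of a game is $\Len$, and payoffs are scaled to integers.

A bilinear game has $M\times N$ matrices $A$ and $B$, and non-empty polytopes $X=\{x\ge0 \mid Ex=e\}$ and $Y=\{y\ge0\mid Fy=f\}$. At $(x,y)\in X\times Y$ the players receive $x^TAy$ and $x^TBy$. The profile is a NE if each strategy is a best response to the other. By LP duality \cite{KMS,GJM}, this holds iff there are $p$ and $q$ with
\begin{equation}\label{ne}
Ay\le E^Tp,\quad B^Tx\le F^Tq,\quad x^T(E^Tp-Ay)=0,\quad y^T(F^Tq-B^Tx)=0 .
\end{equation}
Every bilinear game has a NE \cite{GJM}.

\begin{definition}
Take a tree of maximum degree three. Give each edge a set of at most $w$ \emph{states}, and each node a list of \emph{moves}. A move names a state for every edge at its node; different moves may name the same states. A \emph{pure strategy} selects one move per node, so that the two moves at the ends of each edge name the same state for it. The convex hull of the incidence vectors of the pure strategies is a \emph{tree polytope of width $w$}.
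\end{definition}

A tree polytope has one coordinate per move. It has the required form: the weights of the moves at a node are non-negative and sum to one, and both ends of an edge induce the same distribution on its states. Indeed, given such weights, we can sample a pure strategy with these marginals from the root downwards, conditioning at each node on the state of the edge above it. We assume that the tree is given with the game.

\subsection{Examples of Tree Polytopes}
\begin{example}{\em Paths.}
A \emph{layered network} has arcs only from one layer of nodes to the next. Its first and last layers are a single source and a single sink, and its width is the size of its largest layer. Its unit flows form a tree polytope of the same width. Here the tree is a path, the states are the inner network nodes, and the moves are the arcs. Any acyclic network can be made layered by subdividing arcs. A \emph{path game} is a bilinear game in which $X$ is a simplex and $Y$ is the unit flow polytope of a layered network with $N$ arcs.
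\end{example}

\begin{example}{\em Bayesian Games and Colonel Blotto Games.}
A product of simplices, one for each type, has width one. The allocations of $t$ troops to a sequence of battlefields have width $t+1$, the state being the number of troops used so far.
\end{example}

\begin{example}{\em Sequence Form \cite{KMS}.}
Take the tree of a player's sequences and information sets, with states $0$ and $1$. All edges at a sequence have the same state, which is $1$ at the root. At an information set, the state of the upper edge is the sum of the states of the lower edges. Nodes of large degree are expanded into binary trees with the same rules. This gives width two. The additional coordinates receive zero payoffs, so ranks do not change.
\end{example}

\section{Games with a Low Rank Matrix}\label{upper}
We first count the best response faces when the objective depends on $d\ge1$ parameters.

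Let $g:\R^d\to\R$ be the maximum of a finite list of affine functions. Two points lie in the same \emph{cell} of $g$ if the same members of the list are maximal at both. Cells are convex, and the cell of a point where $g$ is differentiable is open. A member is maximal at $z$ iff it is maximal somewhere and its gradient lies in the subdifferential $\partial g(z)$. Hence the cells are the level sets of $\partial g$, and do not depend on the list. The cells of a sum are the non-empty intersections of cells of its terms.

The polytopes $\partial g(z)$ are the faces of a regular subdivision of the convex hull of the gradients. A sufficiently small change in the constant terms of the list refines this subdivision \cite[Section 2.3]{DRS}. So such a change does not decrease the number of cells.

Fix $M$ and $W$. Let $\G_0$ consist of the maxima of at most $M$ affine functions on $\R^d$. Let $\G_h$ consist of the maxima of at most $W$ functions, each of which is a sum of at most four members of $\G_{h-1}$. These classes increase with $h$ and are closed under adding constants.

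\begin{lemma}\label{formula}
Let $X\subset\R^M$ be a tree polytope of width $w$, and let $c:\R^d\to\R^M$ be affine. Then $g(z)=\max_{x\in X}c(z)^Tx$ belongs to $\G_h$, with $W=w^3$ and $h=\lfloor\log M\rfloor$.
\end{lemma}
\begin{proof}
Consider a subtree with fewer than $2^{h+1}$ nodes, with feasible states fixed on the edges leaving it. We show that its optimal value is in $\G_h$. For $h=0$ it is a maximum over the moves of one node. Otherwise, choose a node whose removal leaves at most three components, each with fewer than $2^h$ nodes. Maximize over the at most $w^3$ feasible choices of states on the edges at this node. For each choice, the value is the sum of the values of the node and of the components. Finally, the whole tree has at most $M$ nodes. \qed
\end{proof}

The next lemma combines this divide and conquer, which follows Gusfield \cite{Gusfield}, with the principle that a sum in dimension $d$ is controlled by its partial sums of at most $d$ terms. For Minkowski sums, a result of this kind is due to Weibel \cite{Weibel}.

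\begin{lemma}\label{count}
A sum of at most $d$ members of $\G_h$ has at most $(3M)^{2d}(48W)^{2dh}$ cells.
\end{lemma}
\begin{proof}
Write the sum as a formula, with a separate copy of every subformula. Add a small constant $\eta_{\gamma,j}$ to the $j$th argument of each max gate $\gamma$. This does not decrease the number of cells.

At a point $z$, call the first maximal argument of a gate its \emph{leader}, and call each further maximal argument a \emph{tie}. We claim that, for generic $\eta$, no point has more than $d$ ties in the whole formula. A tie $(\gamma,j)$ equates two affine functions of $z$, obtained by following leaders below argument $j$ and below the leader of $\gamma$. The constant $\eta_{\gamma,j}$ occurs in this equation and in that of no other tie. From $d+1$ ties we could therefore eliminate $z$ and obtain a non-trivial affine equation in $\eta$. Only finitely many such systems are possible, which proves the claim.

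Let $J(z)$ be the set of maximal arguments of the outermost gates, of which there are at most $d$. By the claim, $|J(z)|\le 2d$. A set of at most $dW$ elements has at most $(3W)^{2d}$ subsets of size at most $2d$. If $h=0$, then $J(z)$ determines the cell, and the same estimate with $M$ in place of $W$ proves the lemma.

Let $h>0$, and fix a value $J$. The arguments in $J$ consist of $m\le 8d$ terms $g_1,\dots,g_m\in\G_{h-1}$. Among the points with $J(z)=J$, the subdifferential of the formula is determined by $\partial g_1(z),\dots,\partial g_m(z)$. So it suffices to count the non-empty sets $C=C_1\cap\dots\cap C_m$, where $C_i$ is a cell of $g_i$.

Let $z^*$ be the point of the closure of $C$ nearest to the origin. Let $I$ be the set of $i$ such that $g_i$ is not differentiable at $z^*$. Each such $g_i$ contains a tie, so $|I|\le d$. For $i\notin I$, the cell $C_i$ must be the open cell containing $z^*$. Hence $C$ and $C_I=\bigcap_{i\in I}C_i$ coincide near $z^*$. By convexity, $z^*$ is also the nearest point of the closure of $C_I$. Thus the pair $(I,C_I)$ determines $z^*$, and with it $C$.

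There are at most $2^{8d}$ sets $I$, and $C_I$ is a cell of a sum of at most $d$ members of $\G_{h-1}$. So each level multiplies the bound by at most $(3W)^{2d}2^{8d}=(48W)^{2d}$. \qed
\end{proof}

\begin{lemma}\label{list}
In the setting of Lemma~\ref{formula}, let $M\ge2$ and let $c$ be rational. As $z$ ranges over $\R^d$, there are $M^{O(d\log 2w)}$ distinct faces $\arg\max_{x\in X}c(z)^Tx$. Their supports can be listed in time $M^{O(d\log 2w)}$ times a polynomial in the input length.
\end{lemma}
\begin{proof}
The faces correspond to the cells of $g$, so Lemmas~\ref{formula} and~\ref{count} bound their number by some $V=M^{O(d\log 2w)}$.

The formula of Lemma~\ref{formula} has size $M^{O(\log 2w)}$. Evaluate it from the bottom, two operands at a time, keeping each function as a list of affine functions. A maximum is a union of lists, and a sum is the list of pairwise sums. After each operation, remove duplicates and use linear programming to discard every member that is nowhere the unique maximum. Every intermediate function lies in $\G_h$, so at most $V$ members remain.

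We now list the sets of maximal members of the final list, starting from the singletons. For a set $S$ already found and a member $j\notin S$, consider the polyhedron on which all of $S\cup\{j\}$ is maximal. If it is non-empty, compute a relative interior point and record the set of members maximal there. Every set $S^*$ belonging to a cell is reached, because adding $j\in S^*$ to $S\subset S^*$ yields a larger subset of $S^*$. This gives a point $z$ in each cell. Linear programming then gives the support of the optimal face for $c(z)$. \qed
\end{proof}

\subsection{Algorithm}
Let $X$ and $Y$ be tree polytopes of width $w$. Exchanging the players if necessary, suppose that $\rank(A)=l\ge1$. Since $B$ is arbitrary, the objective of the second player may have many parameters. We reduce their number by breaking the ties of the first player.

\begin{itemize}
\item[$S_1$] Let the rows of $U$ be $l$ columns of $A$ that span its column space. Use Hadamard's inequality to get an integer bound $\Delta\ge1$ on the absolute subdeterminants of $\binom{E}{U}$. Put $c_i=(\Delta+1)^i$.
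\item[$S_2$] List the optimal faces $X'$ of $X$ for the objectives $c+U^Tz$, where $z\in\R^l$.
\item[$S_3$] For each $X'$, list the optimal faces $Y'$ of $Y$ for the objectives $B^Tx$, where $x$ ranges over the affine hull of $X'$.
\item[$S_4$] For each such pair, look for $x\in X'$, $y\in Y'$, $p$ and $q$ with $Ay\le E^Tp$ and $B^Tx\le F^Tq$, requiring equality on the supports of $X'$ and $Y'$ respectively. Output the first solution found.
\end{itemize}

\noindent{\bf Correctness.}
Any output satisfies (\ref{ne}). To see that there is an output, add $\epsilon c^Tx$ to the payoff of the first player, where $\epsilon>0$. The game remains bilinear, because the coordinates of $y$ have a constant positive sum. Let $(x_\epsilon,y_\epsilon)$ be a NE of it. Since $Ay_\epsilon/\epsilon=U^Tz$ for some $z$, the best responses to $y_\epsilon$ form a face listed in $S_2$.

Take a sequence $\epsilon\to0$ along which this face is a fixed $X'$ and $(x_\epsilon,y_\epsilon)$ converges to some $(x,y)$. The limit is a NE of $(A,B)$ with $x\in X'$, and all of $X'$ is a best response to $y$. The face $Y'$ of best responses to $x$ contains $y$ and is listed in $S_3$. By complementary slackness, optimal dual solutions $p$ and $q$ complete $(x,y)$ to a solution in $S_4$.
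\\ \\
\noindent{\bf Time Complexity.}
By Cramer's rule, every edge of a polytope $\{x\in X\mid Ux=u\}$ has an integer direction with entries at most $\Delta$ in absolute value. Such a direction is not orthogonal to $c$, so $c$ has a unique maximizer on this polytope. Consequently $U$ is injective on each face $X'$ from $S_2$, and $\dim X'\le l$. Lemma~\ref{list} therefore applies with $d=l$ in both $S_2$ and $S_3$. Step $S_4$ solves one linear program per pair. We have proved the following.

\begin{theorem}\label{alg}
Suppose that both strategy sets are tree polytopes of width $w$, and that $A$ or $B$ has rank $l\ge1$. Then an exact NE can be computed in time $(M+N)^{O(l\log 2w)}\poly(\Len)$.
\end{theorem}

\section{Lower Bound for Path Games}\label{lower}
An instance of \textsc{End-of-Line} consists of circuits $S,P:\{0,1\}^\nu\to\{0,1\}^\nu$ of fan-in two, with $P(0)=0\ne S(0)$. The task is to find $u$ with $P(S(u))\ne u$, or $u\ne0$ with $S(P(u))\ne u$. The \emph{size} $s$ is the number of gates, including the inputs. ETH for PPAD \cite[Conjecture 1]{BPR} says that time $2^{\tilde\Omega(\nu)}$ is required when $s=\tilde O(\nu)$. We use it in the following form.

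\medskip
\noindent{\bf Hypothesis.} {\em There is a constant $c_0\ge1$ such that \textsc{End-of-Line} cannot be solved in time $2^{O(s/\log^{c_0}s)}$.}
\medskip

Draw an edge $u\to v$ if $u\ne v$, $S(u)=v$ and $P(v)=u$. We may assume that $0$ has an outgoing edge, since otherwise $0$ is a solution. Call a vertex \emph{unbalanced} if its in-degree and out-degree differ. Every unbalanced vertex other than $0$ is a solution.

The reduction has three parts. We first turn the instance into a fixed point problem on a grid, whose labels can be computed with very little memory. We then build a network whose cheapest path spells out the digits of a real parameter. In the game, the mixed strategy of the first player is a point of the grid's domain. The best response of the second player reads its digits and computes its label along the way.

\subsection{A Local Fixed Point Problem}
Call a function of an $O(s)$-bit string \emph{local} if each output bit can be computed in work space $O(\log s)$, with read-only access to the string, the instance and the parameters of the construction. A composition of constantly many local functions is local. The first lemma is a version of Rubinstein's local \textsc{End-of-Line} \cite{Rubinstein}.

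\begin{lemma}\label{local}
There is a directed graph $H$ on $\{0,1\}^b$, with $b=O(s)$ and in- and out-degrees at most one, with the following properties. Vertex $0$ has an outgoing edge and no incoming edge. Every other unbalanced vertex reveals a solution of the instance. The existence and the names of the successor and predecessor of a vertex are local functions.
\end{lemma}
\begin{proof}
Take a circuit of size $O(s)$ that on input $u$ computes $S(u)$, $P(u)$, and two bits telling whether $u$ has an outgoing and an incoming edge. Let $\tau(u)$ list its gate values in topological order, beginning with $u$. Replace each edge $u\to v$ by the path
\[
\tau(u)\to(\tau(u),v)\to\dots\to(\tau(u),\tau(v))\to\dots\to(u,\tau(v))\to\tau(v).
\]
The first dotted part appends the gate values of $\tau(v)$ one at a time, and the second removes those of $\tau(u)$ from the end.

Encode these objects by padded strings of a common length $O(s)$, and let all other strings be isolated. Prefixes are checked and extended gate by gate. In each pair one list is complete, and it certifies that $u\to v$ is an edge. So validity, successor and predecessor are local. Finally, XOR all names with the name of $\tau(0)$. \qed
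\end{proof}

We may increase $b$ by adding isolated vertices.

A \emph{labeling} of dimension $d$ and side $L$ is a map $\lambda:\{0,\dots,L-1\}^d\to\{-1,+1\}^d$ satisfying the \emph{boundary rule}: $\lambda_i(p)=+1$ if $p_i=0$, and $\lambda_i(p)=-1$ if $p_i=L-1$. A \emph{crossing} is a non-empty set of grid points, at pairwise $\ell_\infty$-distance at most one, on which no $\lambda_i$ is constant. Finding a crossing is the strong Sperner problem of \cite{DSZ,DFHM}.

Chen and Deng \cite{CD} proved that planar fixed point problems are PPAD-hard. We need locality and linear bit length, so we give a direct construction. It uses the diagonal layout of \cite{FGHS}.

\begin{lemma}\label{plane}
There is a local labeling of dimension two and side $2^{b+5}$, every crossing of which reveals a solution of the instance.
\end{lemma}
\begin{proof}
Regard the vertices of $H$ as integers. Divide $[0,2^b]^2$ into the squares $Q_{uv}=[u,u+1]\times[v,v+1]$. For each edge $u\to v$, send a unit of flow horizontally from $Q_{uu}$ to $Q_{vu}$, and then vertically to $Q_{vv}$. Horizontal flow in row $u$ comes only from the edge leaving $u$, and vertical flow in column $v$ only from the edge entering $v$. So the flow across a side of a square is in $\{-1,0,1\}$ and is local. Flow is conserved except in the squares $Q_{uu}$ with $u$ unbalanced. Call these squares \emph{bad} if $u\ne0$.

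In each square where flow is conserved, assign integers $\phi$ to the corners, with $0$ at the lower left. We require that the flow across a side equals $\phi$ at its right end minus $\phi$ at its left end, as seen when crossing it. Conservation makes this possible. In $Q_{00}$, put
\[
\phi(0,0)=\tfrac12,\qquad \phi(1,0)=1,\qquad \phi(0,1)=\phi(1,1)=0 .
\]
This meets the requirement on the two inner sides of $Q_{00}$. Extend $\phi$ bilinearly within each square. It is then $1$-Lipschitz in each coordinate, and two squares that are not bad agree modulo $1$ on their common points.

Put
\[
\ell_0=(-1,-1),\quad \ell_1=(+1,-1),\quad \ell_2=(+1,+1),\quad \ell_3=(-1,+1).
\]
For a grid point $p$, use the square with index $\lfloor p/32\rfloor$. If it is bad, label $p$ with $\ell_0$. Otherwise label it with $\ell_{\psi\bmod 4}$, where $\psi=\lfloor 4\phi(p/32)+\frac12\rfloor$. Then overwrite signs as the boundary rule demands. This labeling is local.

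After scaling by $1/32$, a crossing lies among the corners of a small square of side $1/32$, contained in some $Q_{uv}$. We show that this small square meets a bad square, which proves the lemma. Suppose that it does not. Then all four labels can be computed in $Q_{uv}$. As $\phi$ varies by at most $1/16$, the integer $\psi$ takes at most two consecutive values. Cyclically consecutive labels share a sign, so the small square must contain a point on the boundary of the grid.

If $Q_{uv}\neq Q_{00}$, the small square is within $1/16$ of an outer side, on which $\phi$ is a constant integer. So all four labels were $\ell_0$ before overwriting. The small square does not touch both the left and the bottom side, so one sign remains constant.

If $Q_{uv}=Q_{00}$, there are three cases.
\begin{itemize}
\item The small square touches only the left side. Then $0\le\phi\le17/32$, so $\psi\in\{0,1,2\}$. Either $\lambda_2=-1$ throughout, or $\lambda_1=+1$ throughout.
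\item It touches only the bottom side. Then $15/32\le\phi\le1$, so $\psi\in\{2,3,4\}$. Either $\lambda_2=+1$ throughout, or $\lambda_1=-1$ throughout.
\item It touches both. Then $\psi=2$, and both signs are constant.
\end{itemize}
In no case is there a crossing. \qed
\end{proof}

To make use of higher rank, we fold each long coordinate into $r$ short ones. This is an explicit form of the snake embedding of \cite{CDT}.

\begin{lemma}\label{fold}
For $1\le r\le s$ there is a local labeling of dimension $2r$ and side $2^{O(s/r)}$, every crossing of which reveals a solution of the instance.
\end{lemma}
\begin{proof}
Increase $b$ by less than $r$ so that $2^{b+5}=D^r$, where $D\ge2$ is a power of two. Let $\lambda$ be the labeling of Lemma~\ref{plane}, and put $L=16D^2$. Divide $\{0,\dots,L-1\}$ into $D$ blocks of length $16D$. Write $a(t)$ for the block of $t$ and $o(t)$ for its offset, both counted from zero.

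Let $\bar T(t)$ be $2D(o(t)-4D)$, truncated to $[0,L-1]$. It equals $0$ for offsets up to $4D$, and $L-1$ for offsets from $12D$ on. Put $T(t)=\bar T(t)$ in even blocks and $T(t)=L-1-\bar T(t)$ in odd blocks. Then $T$ is $2D$-Lipschitz.

Define a decoding $\pi$ by $\pi(\,)=0$ and
\[
\pi(p_i,\dots,p_r)=a(p_i)D^{r-i}+
\begin{cases}\pi(p_{i+1},\dots,p_r)&\text{if $a(p_i)$ is even,}\\
D^{r-i}-1-\pi(p_{i+1},\dots,p_r)&\text{otherwise.}\end{cases}
\]
The $i$th base-$D$ digit of $\pi(p_1,\dots,p_r)$ is $a(p_i)$ or its complement, according to the parity of $a(p_1)+\dots+a(p_{i-1})$. Hence $\pi$ is local, as is $T$.

Call a tuple \emph{tight} if $|p_{i+1}-T(p_i)|\le2D+1$ for all $i$. Call a number \emph{low} if it is within $2D+1$ of $0$, and \emph{high} if it is within $2D+1$ of $L-1$. We need two facts.

(i) \emph{A tight tuple starting with a low number decodes to $0$. One starting with a high number decodes to the largest possible value.} Low numbers lie in block $0$, high numbers lie in the odd block $D-1$, and $T$ vanishes on both. So all later entries are low, and the claim follows.

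(ii) \emph{Tight tuples at distance at most one decode to values at distance at most one.} If their blocks differ anywhere, let $i$ be the first such position. There the entries are the last point of a block $a$ and the first point of block $a+1$. At both, $T=L-1$ if $a$ is even, and $T=0$ if $a$ is odd. By (i), the suffixes starting at $i$ decode to $(a+1)D^{r-i}-1$ and $(a+1)D^{r-i}$. The common earlier blocks preserve this distance.

A point of the new grid is a pair $(p^1,p^2)$ of $r$-tuples. Give coordinate $p^j_1$ the sign $\lambda_j(\pi(p^1),\pi(p^2))$. Give coordinate $p^j_{i+1}$ the sign $+1$ if $p^j_{i+1}\le T(p^j_i)$, and $-1$ otherwise. Then enforce the boundary rule.

On a crossing, each quantity $p^j_{i+1}-T(p^j_i)$ takes a non-positive and a non-negative value, and varies by at most $2D+1$. So all tuples in the crossing are tight. By (i) and the boundary rule for $\lambda$, the signs of their first coordinates were not changed. By (ii), their images under $\pi$ form a crossing of $\lambda$. \qed
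\end{proof}

\subsection{Reading Digits with a Cheapest Path}
Fix integers $K\ge2$ and $h\ge1$, and let $\delta$ be the reciprocal of a positive integer. Call $t\in(0,K^h)$ \emph{good} if its distance from the integers is at least $\delta$. Let $\rho_1,\dots,\rho_h$ be the base-$K$ digits of $\lfloor t\rfloor$, most significant first.

The recursion on three copies in the next lemma is modelled on Carstensen \cite{Carstensen} and Mulmuley and Shah \cite{MS}. Their aim was to produce many optimal paths. We need the path to compute $\lfloor t\rfloor$ at every good $t$.

\begin{lemma}\label{reader}
There is a network with $3^h$ layers, each having one node at every \emph{height} $0,\dots,hK$, and with $h$ marked layers of arcs, with the following properties. Arc costs are affine in $t$, with integer coefficients of $O(h^2\log K+h\log\frac1\delta)$ bits. For good $t$, every cheapest path from height $0$ in the first layer to the last layer rises by exactly $\rho_j$ on the $j$th marked layer. The network can be constructed in time polynomial in its encoding length.
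\end{lemma}
\begin{proof}
Put $t_j=t/K^{h-j}$ and $q_j=\lfloor t_j\rfloor$. Thus $q_0=0$ and $q_j=Kq_{j-1}+\rho_j$.

We build networks $R_0,\dots,R_h$. Besides its cost, each arc has an integer \emph{weight} that does not depend on $t$. Paths run from any node of the first layer to any node of the last. For every good $t$ we maintain a number $\mu_j$. Call a path of $R_j$ starting at height $\sigma$ \emph{regular} if it costs $\mu_j$, ends at height $\sigma$, has weight $\sigma q_j$, and rises by $\rho_1,\dots,\rho_j$ on the marked layers. The invariant is:
\begin{itemize}
\item Every path that is not regular costs at least $\mu_j+1$.
\item A regular path starts at every height $\sigma\le(h-j)K$.
\end{itemize}
For $j=h$ this gives the required behavior. The network $R_0$ is a single layer, with $\mu_0=0$.

The network $R_j$ consists of three copies of $R_{j-1}$ in series. From the first copy to the second there are arcs rising by $\alpha$, and from the second to the third there are arcs falling by $\beta$. We include all $\alpha,\beta\in\{0,\dots,K-1\}$ that respect the range of heights. The marked layers are those of the first copy, followed by the new rising layer.

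Suppose that a path has costs $C_1,C_2,C_3$ and weights $\omega_1,\omega_2,\omega_3$ in the three copies, and leaves the first copy at height $\sigma$. Give it the weight $K\omega_1+\sigma\alpha$ and the cost $\Gamma(C_1+C_2+C_3)+\gamma Z$, where $\gamma=K^h/\delta$ and
\[
Z=(\alpha^2+\alpha-2\alpha t_j)+(\beta^2+\beta-2\beta t_j)+2K(2\omega_2-\omega_1-\omega_3).
\]
Both the weight and the cost are sums of contributions of single arcs. By induction, path weights in $R_j$ are $O(hK^{j+1})$. So there is an integer $Z^*=O(hK^{h+2})$ bounding $|Z|$ over all paths and all $t\in(0,K^h)$. Put $\Gamma=2\gamma Z^*+1$.

If the three subpaths are regular, their starting heights are $\sigma$, $\sigma+\alpha$ and $\sigma+\alpha-\beta$. Therefore
\[
2\omega_2-\omega_1-\omega_3=(\alpha+\beta)q_{j-1},
\]
in which $\sigma$ has cancelled. It follows that $Z=\chi(\alpha)+\chi(\beta)$, where
\[
\chi(\alpha)=\alpha^2+\alpha-2\alpha\theta,\qquad \theta=t_j-Kq_{j-1}.
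\]
We have $\lfloor\theta\rfloor=\rho_j$, and $\theta$ is at least $1/\gamma$ away from the integers. Since $\chi(\alpha)-\chi(\alpha-1)=2(\alpha-\theta)$, the integer minimizer of $\chi$ is $\rho_j$, and every other integer is worse by at least $2/\gamma$.

Set $\mu_j=3\Gamma\mu_{j-1}+2\gamma\chi(\rho_j)$. A path with three regular subpaths and $\alpha=\beta=\rho_j$ is regular, as its weight is $K\sigma q_{j-1}+\sigma\rho_j=\sigma q_j$. Such a path exists for every $\sigma\le(h-j)K$, because then $\sigma+\rho_j\le(h-j+1)K$. Any other choice of $\alpha$ or $\beta$ costs at least $2$ more. A path with an irregular subpath costs at least $\Gamma-2\gamma Z^*=1$ more. This proves the invariant.

Each level triples the number of layers and adds $O(h\log K+\log\frac1\delta)$ bits to the coefficients. \qed
\end{proof}

\subsection{The Reduction}
\begin{theorem}\label{main}
Take an \textsc{End-of-Line} instance of size $s$, an integer $r\ge1$, and a power of two $K\ge s$ with $r\log^2K\le s$. In time $2^{O(s/(r\log K))}$ one can construct a path game with the following properties.
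\begin{itemize}
\item The first player has $2r+1$ pure strategies, and $\rank(A)\le2r$.
\item The network has width $w=K^{O(1)}$ and $N=2^{O(s/(r\log K))}$ arcs.
\item Each payoff has $s^{O(1)}$ bits.
\item Every NE yields a solution of the instance in polynomial time.
\end{itemize}
In particular, $r\log(2w)\log N=O(s)$.
\end{theorem}
\begin{proof}
Let $\lambda$ be the labeling of Lemma~\ref{fold}, of dimension $d=2r$ and side $L$. The first player chooses a probability vector $x=(x_0,\dots,x_d)$. Let $h$ be the least integer with $K^h>dL$. The assumptions on $r$ and $K$ give $h=O(s/(r\log K))$.

To handle parameters that are not good, we use the sampling idea of \cite{DGP,CDT}. Put $J=2d+1$ and $\delta=1/(4J)$. For $1\le i\le d$ and $1\le j\le J$, define
\[
t_{ij}=dLx_i+\frac{j-1/2}{J},\qquad p^j_i=\min\{\lfloor t_{ij}\rfloor,\,L-1\}.
\]
Then $t_{ij}\in(0,K^h)$, and the grid points $p^1,\dots,p^J$ are at pairwise distance at most one. For fixed $i$, the numbers $t_{ij}$ are spaced $1/J$ apart modulo $1$, so at most one of them is not good. Call $j$ good if all of $t_{1j},\dots,t_{dj}$ are good. At least $d+1$ of the $2d+1$ indices are good.

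\smallskip
\emph{The network.} The sign $\lambda_i(p^j)$ is a local function of the $dh\log K=O(s)$ bits of $\lfloor t_{1j}\rfloor,\dots,\lfloor t_{dj}\rfloor$. It is therefore computed by a program with $s^{O(1)}$ memory states and $s^{O(1)}$ steps, in which each step inspects a predetermined input bit and updates the memory. To obtain this program, take the configurations of the logarithmic space algorithm as memory states, and scan all input bits for each of its steps. This takes time polynomial in $s$.

We build one block of the network for each pair $(i,j)$. For every step of the program for $\lambda_i$, the block contains a copy of the network of Lemma~\ref{reader}. If the step inspects a bit of $\lfloor t_{i'j}\rfloor$, this copy has parameter $t_{i'j}$.

Nodes also record the memory state. It changes only on the marked layer for the digit containing the inspected bit, where it is updated as if the rise of the arc were that digit. The memory has no effect on costs. Between copies, arcs of cost zero reset the height to $0$ and keep the memory.

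A block starts at a single node, with height $0$ and the initial memory. It ends with arcs of cost zero into a single node. Each of these last arcs carries the \emph{output} $\pm1$ of the memory state at its tail. We join all blocks in series.

The width is $s^{O(1)}K=K^{O(1)}$. The number of arcs is $3^h(sK)^{O(1)}$, which is $2^{O(s/(r\log K))}$ because $\log K\le s/(r\log K)$.

\smallskip
\emph{The payoffs.} The cost of an arc is affine in $x$, and hence linear on the simplex. Define $B$ so that $x^TBy$ is minus the cost of the flow $y$. Row $0$ of $A$ is zero. Row $i\ge1$ contains the outputs of the last arcs of the blocks $(i,1),\dots,(i,J)$, and is zero elsewhere. Thus $\rank(A)\le d$.

\smallskip
\emph{The equilibria.} A path of the network is an independent choice of one path in each copy, and its cost is the sum of their costs. So a cheapest path is cheapest in every copy. By Lemma~\ref{reader}, it outputs $\lambda_i(p^j)$ in block $(i,j)$ whenever $j$ is good.

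Let $(x,y)$ be a NE, and let $\Pi=\{p^j\mid j\text{ is good}\}$. The flow $y$ is a mixture of cheapest paths, and the good indices are a majority. Therefore
\begin{equation}\label{sign}
\lambda_i=+1\text{ on }\Pi\ \Rightarrow\ (Ay)_i>0,\qquad
\lambda_i=-1\text{ on }\Pi\ \Rightarrow\ (Ay)_i<0 .
\end{equation}

Suppose that $\lambda_i=-1$ on $\Pi$. By (\ref{sign}), strategy $i$ is worse than strategy $0$, so $x_i=0$. Then $p^j_i=0$ for all $j$, and the boundary rule gives $\lambda_i=+1$ on $\Pi$. This is a contradiction, so no $\lambda_i$ equals $-1$ throughout $\Pi$.

In particular $x_i<1/d$ for all $i\ge1$, since otherwise $p^j_i=L-1$ for all $j$. Hence $x_0>0$, so strategy $0$ is a best response and $(Ay)_i\le0$ for all $i$. By (\ref{sign}), no $\lambda_i$ equals $+1$ throughout $\Pi$ either.

Thus $\Pi$ is a crossing. It can be computed from $x$, and by Lemma~\ref{fold} it reveals a solution. \qed
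\end{proof}

\begin{corollary}\label{three}
Consider path games in which the first player has three pure strategies. They can be solved in time $N^{O(\log N)}\poly(\Len)$. A polynomial time algorithm for them would solve \textsc{End-of-Line} in time $2^{O(\sqrt s)}$. Under the Hypothesis, they cannot be solved in time $N^{O(\log N/(\log\log N)^{c_0})}\poly(\Len)$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{alg}. For the rest, apply Theorem~\ref{main} with $r=1$ and $\log K=\lfloor\sqrt s\rfloor$, which is allowed for large $s$. Then $N$ and $\Len$ are $2^{O(\sqrt s)}$, and the last running time in the statement is $2^{O(s/\log^{c_0}s)}$. \qed
\end{proof}

\begin{corollary}\label{all}
Let $r(s)$ and $K(s)$ be computable in time polynomial in $s$. Suppose that for large $s$ they satisfy the conditions of Theorem~\ref{main} and $r\log K\ge\log^{c_0}s$. For the resulting games, put $l=2r$ and $\Lambda=l\log(2w)\log N$. These games can be solved in time $2^{O(\Lambda)}\poly(\Len)$. Under the Hypothesis, they cannot be solved in time $2^{O(\Lambda/\log^{c_0}\Lambda)}\poly(\Len)$.
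\end{corollary}
\begin{proof}
The upper bound is again Theorem~\ref{alg}. For the lower bound, $\Lambda=O(s)$, while $\Len$ and the time of the reduction are $2^{O(s/\log^{c_0}s)}$. \qed
\end{proof}

In a \emph{ranking game} both players order $m$ items. So $X$ and $Y$ are the polytope of doubly stochastic $m\times m$ matrices, as in the ranking duels of \cite{duels,GJM}. We allow arbitrary bilinear payoffs.

\begin{corollary}\label{ranking}
Under the Hypothesis, ranking games with $\rank(A)\le2$ and $\rank(B)\le3$ cannot be solved in time $m^{O(\log m/(\log\log m)^{c_0})}\poly(\Len)$.
\end{corollary}
\begin{proof}
Take the game used in Corollary~\ref{three}; its network has no parallel arcs. Let the items be the nodes other than the sink, and let the positions be the nodes other than the source. Allow the pairs $(u,v)$ that are arcs, and the pairs $(v,v)$ for inner nodes. As the network is acyclic, the rankings that use only allowed pairs correspond exactly to its source-sink paths.

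Arcs keep their columns of $A$ and $B$, and the pairs $(v,v)$ get zero columns. Every other pair gets a zero column in $A$, and a column in $B$ with all entries equal to $-1-2\sum_{i,e}|B_{ie}|$. No best response uses such a pair.

Let a ranking of the first player act as her strategy $0$, $1$ or $2$, according to the number of her top item modulo three. This is a linear map onto the simplex, so it does not increase the ranks. Every NE of the ranking game projects to a NE of the path game, and $m=2^{O(\sqrt s)}$. \qed
\end{proof}

\begin{remark}
The number three in Corollary~\ref{three} is the smallest possible, by the usual bisection argument. Suppose that the first player has two strategies, and plays the second with probability $\theta$. Let $I(\theta)$ be the interval of values that its advantage over the first takes on the opponent's best responses. If neither $\theta=0$ nor $\theta=1$ gives a NE, then $I(0)>0>I(1)$. Bisect while keeping this sign pattern, and stop if $0\in I(\theta)$. The best response face changes only at rationals of polynomial length. After polynomially many steps just one such point remains, and continued fractions recover it. Its interval contains $0$, which gives a NE.
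\end{remark}

\section{Conclusion}
For tree polytopes of width $w$, a payoff matrix of rank $l$ gives an exact algorithm with exponent $O(l\log 2w)$, whatever the number of equations. Under ETH for PPAD this exponent is nearly optimal in the range of Corollary~\ref{all}. In particular, constant rank games on networks then have quasi-polynomial complexity, even when one player has three strategies.

We leave two questions unresolved. {\em 1)} Do constant rank ranking games have a quasi-polynomial algorithm, matching Corollary~\ref{ranking}? This is related to the size of low dimensional projections of the Birkhoff polytope \cite{HY}. {\em 2)} Can the lower bound for path games be based on a hypothesis weaker than the absence of a $2^{O(\sqrt s)}$ algorithm for \textsc{End-of-Line}?

\end{document}
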